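\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proxy}{\hat r}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Reg}{Reg}

\title{A Direct Proof of the Water-Filling Theorem\\ for Distributionally Robust Regret Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained on a learned reward can be protected against reward error by minimizing its worst-case regret. Wang, Liu and Blanchet showed that, for a fixed prompt and $\ell_1$ reward ambiguity, this problem is solved by a water-filling policy. Their proof solves a parametric family of linear programs and then maximizes the resulting concave function. We give a proof that carries out no such optimization. The adversary spends its budget raising the leading responses to a tie, and optimality follows because a maximum is at least an average. We also give a short exchange proof of their second theorem, that regret robustness dominates value robustness when the proxy ranks responses correctly. That proof needs neither optimizer in closed form. Both arguments are self-contained and use the original hypotheses.
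\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) optimizes a language model against a reward estimated from comparisons \citep{christiano2017,ouyang2022}. The estimate is imperfect, and optimizing it too hard can lower true quality \citep{gao2023}. One response is distributionally robust optimization (DRO), which maximizes the worst-case value over plausible rewards. \citet{wang2026} propose to minimize the worst-case \emph{regret} instead, a criterion known as distributionally robust regret optimization (DRRO).

Their main theorem solves the $\ell_1$ problem at a fixed prompt. Each response other than the best receives probability proportional to the excess of its proxy reward over a threshold, and the best response receives what is left. To prove this, they pass to a linear program with an auxiliary level $t$, determine which levels are feasible, and solve the program at each of them. They then substitute back, differentiate the resulting piecewise linear function, and use concavity to locate its maximum. That argument is elementary, and it is the only earlier proof we know.

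All of these steps can be replaced by one construction. The threshold is defined by two inequalities, and we read them as two budgets. The first says that the learner can afford to bring every response above the threshold \emph{down} to it. The second says that the adversary can afford to bring the same responses \emph{up} to the best proxy reward. Once they are tied at the top, any policy that uses only those responses is a best reply, and the water-filling policy is one of them. The principle at work is the classical one of least favorable distributions \citep{wald1950,hodges1950}. What we supply is the distribution.

\paragraph{Contributions.}
The two theorems below are due to \citet{wang2026}. We contribute their proofs.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Water-filling.} We prove Theorem~\ref{thm:water} from one greedily constructed vector and one averaging inequality. The same vector is an optimal mixed strategy for the adversary.
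\item \textbf{Comparison with DRO.} We prove Theorem~\ref{thm:compare} by two transfers of probability mass. The proof does not use the water-filling theorem or a formula for the DRO solution, and it applies to every pair of optimizers.
\end{enumerate}

Section~\ref{sec:model} sets up the problem, and Sections~\ref{sec:water} and~\ref{sec:compare} state the results and explain the ideas. Related work and complete proofs are in the appendix.

\section{Regret Robustness at a Fixed Prompt}
\label{sec:model}

A prompt has $n$ possible responses, labeled so that their proxy rewards satisfy
\begin{equation}
\label{eq:order}
\proxy_1\ge\proxy_2\ge\cdots\ge\proxy_n .
\end{equation}
A policy is a point $\pi$ of the probability simplex $\Delta_n$. Its regret under a reward vector $s\in\R^n$ is $\Reg(\pi,s):=\max_{\beta\in\Delta_n}\ip{\beta-\pi}{s}$. For an ambiguity budget $\delta$, the DRRO problem is
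\begin{equation}
\label{eq:drro}
\min_{\pi\in\Delta_n}\Psi(\pi),
\qquad
\Psi(\pi):=\max_{\norm{\Delta}_1\le\delta}\Reg(\pi,\proxy+\Delta).
\end{equation}
\citet{wang2026} arrive at \eqref{eq:drro} from a Wasserstein ball of reward laws. Both of their theorems are statements about the finite problem, so that derivation plays no role here.

\section{The Water-Filling Policy and Its Adversary}
\label{sec:water}

\subsection{Worst-Case Regret of a Fixed Policy}

We begin with the $\ell_1$ case of Proposition~3.3 of \citet{wang2026}, which we reprove in Appendix~\ref{app:water}.

\begin{lemma}[Worst-case regret]
\label{lem:regret}
Every $\pi\in\Delta_n$ satisfies
\begin{equation}
\label{eq:regret}
\Psi(\pi)=\delta+\max_i(\proxy_i-\delta\pi_i)-\ip{\pi}{\proxy}.
\end{equation}
\end{lemma}

\noindent
Thus only $n$ scenarios matter. In scenario $i$, the adversary adds $\delta$ to the reward of response $i$ and uses that response as the benchmark.

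\subsection{The Optimal Policy}

Let $\delta>0$. The function $t\mapsto\sum_i(\proxy_i-t)_+$ decreases continuously and strictly from $+\infty$ to $0$ on $(-\infty,\proxy_1]$, and vanishes afterward. It therefore takes the value $\delta$ at exactly one point $t_0$, and $t_0<\proxy_1$.

\begin{theorem}[Water-filling; {\citealp[Theorem~3.5]{wang2026}}]
\label{thm:water}
Suppose that \eqref{eq:order} holds and $\delta>0$. With $t_0$ determined by $\sum_i(\proxy_i-t_0)_+=\delta$, put
\begin{equation}
\label{eq:threshold}
t^\star:=\inf\Bigl\{t\ge t_0:\ \sum_{i:\proxy_i>t}(\proxy_1-\proxy_i)\le\delta\Bigr\}.
\end{equation}
Then problem \eqref{eq:drro} is solved by
\begin{equation}
\label{eq:policy}
\pi_i^\star=\frac{(\proxy_i-t^\star)_+}{\delta}\quad(i\ge2),
\qquad
\pi_1^\star=1-\sum_{i=2}^n\pi_i^\star .
\end{equation}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:water}. It constructs a \emph{boost} $w\in\R_+^n$ of total size $\delta$ with two properties:
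\begin{enumerate}[label=(\alph*)]
\item if $\pi_i^\star>0$, then $i$ maximizes $\proxy_i+w_i$;
\item if $w_i>0$, then $i$ maximizes $\proxy_i-\delta\pi_i^\star$.
\end{enumerate}
Now average the $n$ scenarios with weights $w_i/\delta$. Property (a) says that $\pi^\star$ has the smallest average regret of any policy. Property (b) says that its average regret equals its worst-case regret. Hence no policy has a smaller worst case.

\subsection{Interpreting the Two Budgets}

The threshold $t^\star$ is the lowest level $t$ at which both
\[
\sum_{i:\proxy_i>t}(\proxy_i-t)\le\delta
\qquad\text{and}\qquad
\sum_{i:\proxy_i>t}(\proxy_1-\proxy_i)\le\delta .
\]
The first sum is the learner's cost of lowering the leading responses to $t$. The second is the adversary's cost of raising them to $\proxy_1$. If the learner has budget to spare, it goes to the best response. If the adversary has budget to spare, it is shared equally among the tied responses.

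\paragraph{An example.}
For $\proxy=(3,1,0)$, the learner has budget to spare at $\delta=9/2$ and the adversary at $\delta=6$. Properties (a) and (b) can be read from the last two columns.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ccccccc}
\toprule
\delta&t_0&t^\star&\pi^\star&w&\proxy+w&\proxy-\delta\pi^\star\\
\midrule
\frac92&-\frac16&0&(\frac79,\frac29,0)&(0,2,\frac52)&(3,3,\frac52)&(-\frac12,0,0)\\
6&-\frac23&-\frac23&(\frac{11}{18},\frac5{18},\frac2{18})&(\frac13,\frac73,\frac{10}3)&(\frac{10}3,\frac{10}3,\frac{10}3)&(-\frac23,-\frac23,-\frac23)\\
\bottomrule
\end{array}
\]

\section{Comparing Regret and Value Robustness}
\label{sec:compare}

By Lemma~\ref{lem:regret}, DRRO maximizes $\ip{\pi}{\proxy}-\max_i(\proxy_i-\delta\pi_i)$. The corresponding DRO problem maximizes the worst-case value $\ip{\rho}{\proxy}-\delta\norm{\rho}_\infty$ over policies $\rho$. When the proxy ranks responses correctly, the first criterion gives at least as much true reward as the second.

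\begin{theorem}[Dominance; {\citealp[Theorem~6.1]{wang2026}}]
\label{thm:compare}
Let $\proxy_1>\cdots>\proxy_n$ and $\delta\ge0$, and let the true rewards be $v_i=\phi(\proxy_i)$ with $\phi$ nondecreasing. If $\pi$ is any DRRO optimizer and $\rho$ is any DRO optimizer, then
\[
\ip{\pi}{v}\ge\ip{\rho}{v}.
\]
The inequality is strict when $\phi$ is strictly increasing and $\pi\ne\rho$.
\end{theorem}

\noindent
The reason is that $\pi$ decreases along the ranking, while $\rho$ is flat, at its maximum, wherever $\pi$ is positive. The two policies can therefore cross only once. Each of these two facts comes from one transfer of mass, as Appendix~\ref{app:compare} shows.

The original proof solves DRO explicitly, compares its support with that of the water-filling policy, bounds the partial sums, and applies Abel summation. It is written for one particular optimizer of each problem, and optimizers need not be unique. For $\proxy=(3,1,0)$ and $\delta=5$, for instance, both $(\frac23,\frac4{15},\frac1{15})$ and $(\frac45,\frac15,0)$ attain the minimum regret $\frac{12}5$. Our argument makes no choice among them.

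\section{Conclusion}

The two conditions defining the water-filling threshold are the budgets of the two players. Once the adversary's allocation is written next to the learner's, the theorem reduces to comparing a maximum with an average. The advantage of DRRO over DRO under a correct ranking is a separate fact, and local optimality is enough to prove it.

\begin{thebibliography}{99}

\bibitem[Bitar(2024)]{bitar2024}
E.~Bitar. Distributionally robust regret minimization. arXiv:2412.15406, 2024.

\bibitem[Christiano et~al.(2017)]{christiano2017}
P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei. Deep reinforcement learning from human preferences. In \emph{NeurIPS}, 2017.

\bibitem[Creasey(2022)]{creasey2022}
P.~E. Creasey. Two hide-search games with rapid strategies for multiple parallel searches. \emph{Open Computer Science}, 2022. doi:10.1515/comp-2022-0243.

\bibitem[Fiechtner and Blanchet(2025)]{fiechtner2025}
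L.-B. Fiechtner and J.~Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025.

\bibitem[Gao et~al.(2023)]{gao2023}
L.~Gao, J.~Schulman, and J.~Hilton. Scaling laws for reward model overoptimization. In \emph{ICML}, 2023.

\bibitem[Hodges and Lehmann(1950)]{hodges1950}
J.~L. Hodges, Jr. and E.~L. Lehmann. Some problems in minimax point estimation. \emph{Annals of Mathematical Statistics}, 21(2):182--197, 1950.

\bibitem[Karlin and Novikoff(1963)]{karlin1963}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13(4):1251--1279, 1963.

\bibitem[Mastin et~al.(2014)]{mastin2014}
A.~Mastin, P.~Jaillet, and S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.

\bibitem[Ouyang et~al.(2022)]{ouyang2022}
L.~Ouyang et~al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

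\bibitem[Savage(1951)]{savage1951}
L.~J. Savage. The theory of statistical decision. \emph{Journal of the American Statistical Association}, 46(253):55--67, 1951.

\bibitem[Wald(1950)]{wald1950}
A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.

\bibitem[Wang et~al.(2026)]{wang2026}
Y.~Wang, S.~Liu, and J.~Blanchet. Wasserstein distributionally robust regret optimization for reinforcement learning from human feedback. arXiv:2605.00155, 2026.

\end{thebibliography}

\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\proxy,\ v$ & proxy and true reward vectors\\
$\delta$ & radius of the $\ell_1$ ambiguity set\\
$e_i,\ (x)_+$ & the $i$th unit vector, and $\max\{x,0\}$\\
$\Psi(\pi)$ & worst-case regret of the policy $\pi$\\
$t^\star,\ \pi^\star$ & water-filling threshold and policy\\
$g_i$ & the gap $\proxy_1-\proxy_i$\\
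$w$ & the adversary's boost\\
\bottomrule
\end{tabular}
\end{center}

\section{Literature Review}

\paragraph{Robust regret.}
The minimax regret criterion goes back to \citet{savage1951}. Wasserstein versions are studied by \citet{bitar2024}, who derives a dual-norm formula for the ex post regret of linear objectives, and by \citet{fiechtner2025}. The closest work is \citet{wang2026}. The model, the formula \eqref{eq:regret}, the policy \eqref{eq:policy} and both theorem statements come from that paper. It identifies the adversary's best reply to a fixed policy, but does not construct an optimal mixed adversary.

\paragraph{Least favorable distributions and games.}
A Bayes rule is minimax if its risk is maximal on the support of the prior \citep{wald1950,hodges1950}. Our proof of Theorem~\ref{thm:water} is an instance of this principle, and we verify the instance directly. In linear programming language, (a) and (b) are complementary slackness conditions. \citet{mastin2014} treat randomized minmax regret as a zero-sum game and compute the adversary's mixed strategy from a dual linear program. \citet{creasey2022}, building on work of Sakaguchi, solves games in which an adversary hides a penalty under one of several options of unequal value. That is the form of the DRO problem in Section~\ref{sec:compare}.

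\paragraph{Single crossing.}
Comparing two distributions through the sign changes of their difference is a classical method; see \citet{karlin1963}. The last step of Appendix~\ref{app:compare} is its simplest case.

\section{Proofs for the Water-Filling Policy}
\label{app:water}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
We have $\Reg(\pi,\proxy+\Delta)=\max_i\ip{e_i-\pi}{\proxy+\Delta}$. No entry of $e_i-\pi$ exceeds $1-\pi_i$ in absolute value. So $\ip{e_i-\pi}{\Delta}\le\delta(1-\pi_i)$ whenever $\norm{\Delta}_1\le\delta$, with equality at $\Delta=\delta e_i$. Maximizing over $\Delta$ and then over $i$ gives \eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:water}]
Put $g_i:=\proxy_1-\proxy_i$ and $S:=\{i:\proxy_i\ge t^\star\}$. The level $t=\proxy_1$ qualifies in \eqref{eq:threshold}, so $1\in S$. The sum in \eqref{eq:threshold} is a right-continuous step function of $t$, equal to $\sum_{i\in S}g_i$ just to the left of $t^\star$. Hence
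\begin{equation}
\label{eq:budget}
\sum_{i:\proxy_i>t^\star}g_i\le\delta,
\qquad\text{and}\qquad
\sum_{i\in S}g_i\le\delta\ \Longrightarrow\ t^\star=t_0 .
\end{equation}
Since $t^\star\ge t_0$, we have $\sum_i(\proxy_i-t^\star)_+\le\delta$. This says that $\delta\pi_1^\star\ge\proxy_1-t^\star$, with equality if $t^\star=t_0$. So $\pi^\star\in\Delta_n$, and $\proxy_i-\delta\pi_i^\star\le t^\star$ for all $i$. Equality holds on $S\setminus\{1\}$, and also at $i=1$ if $t^\star=t_0$.

Distribute the budget $\delta$ as follows. Visit the indices $i\in S$ in increasing order, giving each the amount $g_i$, or all that remains if that is less. If there is a surplus at the end, share it equally over $S$. Let $w_i$ be the total that $i$ receives, so that $w\ge0$, $\sum_iw_i=\delta$, and $w_i=0$ outside $S$.
\begin{enumerate}[label=(\alph*)]
\item \emph{If $\pi_i^\star>0$, then $i$ maximizes $\proxy_i+w_i$.} Such an index has $i=1$ or $\proxy_i>t^\star$. These indices are visited first, so by \eqref{eq:budget} each is raised all the way to $\proxy_1$, and no index is raised higher. Sharing a surplus over $S$ keeps them on top.
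\item \emph{If $w_i>0$, then $i$ maximizes $\proxy_i-\delta\pi_i^\star$.} Such an index lies in $S$, which settles $i\ge2$. As $g_1=0$, we can have $w_1>0$ only if there is a surplus, and then $t^\star=t_0$ by \eqref{eq:budget}.
\end{enumerate}
For any $\pi\in\Delta_n$, bound the maximum in \eqref{eq:regret} below by the average with weights $w_i/\delta$:
\begin{equation}
\label{eq:average}
\Psi(\pi)\ \ge\ \delta+\frac{\ip{w}{\proxy}}{\delta}-\ip{\pi}{\proxy+w}.
\end{equation}
By (a), the right side is smallest at $\pi=\pi^\star$. By (b), equality holds in \eqref{eq:average} at $\pi=\pi^\star$. Therefore $\Psi(\pi)\ge\Psi(\pi^\star)$.
\end{proof}

\begin{remark}
The right side of \eqref{eq:average} is the expected regret of $\pi$ when scenario $i$ is drawn with probability $w_i/\delta$. Its minimum over $\pi$ is $\Psi(\pi^\star)$, so $w/\delta$ is an optimal mixed strategy for the adversary. The equality conditions also show that a policy is optimal exactly when it satisfies (a) and (b) in place of $\pi^\star$, with this same $w$.
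\end{remark}

\section{Proof of the Comparison Theorem}
\label{app:compare}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
If $\delta=0$, then $\pi=\rho=e_1$, so assume $\delta>0$.

\emph{The policy $\pi$ is nonincreasing.}
Let $j\ge2$ and $\pi_j>0$. Then $j$ maximizes $\proxy_j-\delta\pi_j$, since otherwise moving a little mass from $j$ to $1$ would raise $\ip{\pi}{\proxy}$ without raising that maximum. Thus $\proxy_i-\proxy_j\le\delta(\pi_i-\pi_j)$ for all $i$. It follows that $\pi_1\ge\cdots\ge\pi_n$ and that
\begin{equation}
\label{eq:gap}
\proxy_i-\proxy_j\le\delta\pi_i\qquad\text{for all $i$, whenever $\pi_j>0$},
\end{equation}
the case $j=1$ being trivial.

\emph{The policy $\rho$ is maximal wherever $\pi$ is positive.}
Let $M:=\{i:\rho_i=\norm{\rho}_\infty\}$, and suppose that $\pi_j>0$ for some $j\notin M$. In $\rho$, move a small mass $\varepsilon>0$ from each $i\in M$ to $j$. This lowers $\norm{\rho}_\infty$ by $\varepsilon$. By \eqref{eq:gap}, the DRO objective changes by
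\[
\varepsilon\Bigl(\delta-\sum_{i\in M}(\proxy_i-\proxy_j)\Bigr)
\ \ge\ \varepsilon\delta\Bigl(1-\sum_{i\in M}\pi_i\Bigr)
\ \ge\ \varepsilon\delta\pi_j\ >\ 0,
\]
which contradicts the optimality of $\rho$.

\emph{The policies cross once.}
We may assume $\pi\ne\rho$. Let $k$ be the last index with $\pi_k>\rho_k$. Then $\pi_k>0$, so $k\in M$, and $\pi_i\ge\pi_k>\rho_k\ge\rho_i$ for every $i\le k$. For $i>k$ we have $\pi_i\le\rho_i$. Both policies have total mass one, so
\[
\ip{\pi}{v}-\ip{\rho}{v}=\sum_i(\pi_i-\rho_i)(v_i-v_k),
\]
and every term on the right is nonnegative. Some $i>k$ has $\pi_i<\rho_i$, and its term is positive when $\phi$ is strictly increasing.
\end{proof}

\end{document}
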